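# A short proof that two sets of optimality conditions for relaxed non-convex variational problems are equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mach proved that two sets of first order optimality conditions for scalar variational problems relaxed by Young measures are equivalent. One contains the Weierstrass maximum principle, the other Demoulini's support and independence conditions. We give a shorter proof under the same assumptions: the integrand has $p$-growth with $1<p<\infty$, it is $C^1$ in the gradient variable, and its derivative in the state variable obeys a growth bound. The maximum principle is obtained by averaging one tangent plane inequality, and no regularity of the convex envelope is needed.

*Keywords:* Young measures; Weierstrass maximum principle; Convex envelope; Independence condition

## Introduction

Minimizing sequences of a non-convex integral functional may oscillate, and their limit behaviour is then described by a Young measure. Several systems of necessary conditions are known for the resulting relaxed problem. Roubíček couples an Euler–Lagrange equation with the Weierstrass maximum principle (cf. Refs. [8,9]). Pedregal obtains conditions by varying the Young measure (cf. Ref. [7]). A third system comes from Demoulini's work on forward-backward parabolic equations (cf. Ref. [2]). It requires the measure to be carried by the set where the integrand touches its convex envelope, and it requires an "independence" identity.

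These systems were compared by Mach in Ref. [6]. The main comparison result there, Theorem 8, states that the first and the third system are equivalent. The substantial part is the derivation of the maximum principle. Mach uses the theorem that the convex envelope of the integrand is $C^1$ (for this theory cf. Refs. [3,5]). He compares the gradient of the envelope on the support of the measure with its gradient at the barycentre, and deduces from equality in the monotonicity inequality that the two agree. He then transfers a maximum property from the envelope back to the integrand. A related monotonicity argument for convex potentials appears in Ref. [4].

The proof below replaces these steps by one integration. Each tangent plane at a point of the support lies below the integrand, hence so does the average of these planes. By the independence identity, this last statement is the maximum principle. The tangent planes also show that the multiplier belongs to $L^{p/(p-1)}$, which is part of the assertion but is not checked in Ref. [6].

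The theorem is Mach's, and the easy implication is proved essentially as in his article. Lemma 1 consists of classical facts of convex analysis (cf., e.g., Ref. [1]), which we prove for completeness. What is contributed here is the averaging proof of the converse implication. The article ends with examples, the last of which shows that the second order sufficient condition in Ref. [6, Theorem 10] is false as stated.

## 1. The relaxed problem

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $1<p<\infty$, and $p':=p/(p-1)$. We write $\mathcal Y^p(\Omega;\mathbb R^n)$ for the set of weakly measurable families $\nu=\{\nu_x\}_{x\in\Omega}$ of probability measures on $\mathbb R^n$ such that $\int_\Omega\int_{\mathbb R^n}|s|^p\,\nu_x(ds)\,dx<\infty$. Integrals with respect to $\nu_x$ are always taken over $\mathbb R^n$. The relaxed problem reads

$$
\begin{aligned}
&\text{minimize}\quad \tilde\Phi(u,\nu):=\int_\Omega\int F(x,u(x),s)\,\nu_x(ds)\,dx\\
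&\text{over}\quad u\in W^{1,p}(\Omega),\ \nu\in\mathcal Y^p(\Omega;\mathbb R^n)\quad\text{with}\quad \int s\,\nu_x(ds)=\nabla u(x)\ \text{a.e.},\quad u|_{\partial\Omega}=u_D .
\end{aligned}\tag{1}
$$

Here $F:\Omega\times\mathbb R\times\mathbb R^n\to\mathbb R$ is a Carathéodory function, differentiable in $u$. We use the assumptions numbered (2) and (5) in Ref. [6], namely

$$
c_1|s|^p-c_2|u|^{p_1}-C\le F(x,u,s)\le a_0(x)+C(|u|^q+|s|^p),\tag{2}
$$

$$
\Big|\frac{\partial F}{\partial u}(x,u,s)\Big|\le a_1(x)+C\big(|u|^{q-1}+|s|^{p(q-1)/q}\big).\tag{3}
$$

In these bounds $c_1>0$, $c_2,C\in\mathbb R$, $0\le p_1<\min\{p,q\}$, $a_0\in L^1(\Omega)$ and $a_1\in L^{q/(q-1)}(\Omega)$. The exponent $q$ satisfies $1\le q<\infty$, and $q\le np/(n-p)$ if $p<n$.

For a given $u\in W^{1,p}(\Omega)$ put
$$f_x(s):=F(x,u(x),s).$$
By the Sobolev embedding $u\in L^q(\Omega)$, so $g:=(1+|a_0|+|u|^q)^{1/p}$ belongs to $L^p(\Omega)$. By (2) there is a constant $M$ such that, for a.a. $x$, the function $f_x$ is bounded below and

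$$
|f_x(s)|\le M\,(g(x)+|s|)^p\quad\text{for all }s\in\mathbb R^n.\tag{4}
$$

Assumption (3) serves only to make the left-hand side of Eqs. (7) and (9) below an integrable function.

## 2. Optimality conditions and their equivalence

If $f:\mathbb R^n\to\mathbb R$ is bounded below, $f^{**}$ denotes its convex envelope, i.e., the largest convex function not exceeding $f$. The gradient of $f$ is denoted by $f'$.

**Lemma 1.** *Let $f\in C^1(\mathbb R^n)$ be bounded below, and let $f(s)=f^{**}(s)$ at a point $s$. Then*

$$
f(t)\ge f(s)+f'(s)\cdot(t-s)\quad\text{for all }t\in\mathbb R^n.\tag{5}
$$

*If moreover $|f(t)|\le M(\gamma+|t|)^p$ for all $t$, with some $\gamma>0$, then*

$$
|f'(s)|\le K(\gamma+|s|)^{p-1},\qquad K:=(2^p+1)M.\tag{6}
$$

**Proof.** Let $h:=t-s$ and $\tau>0$. The point $s$ is the convex combination of $s-\tau h$ and $t$ with weights $1/(1+\tau)$ and $\tau/(1+\tau)$. Since $f^{**}$ is convex, $f^{**}\le f$ and $f^{**}(s)=f(s)$, we get $(1+\tau)f(s)\le f(s-\tau h)+\tau f(t)$. That is,
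$$
f(t)-f(s)\ge\frac{f(s)-f(s-\tau h)}{\tau},
$$
and $\tau\to0$ gives (5). For (6), put $\rho:=\gamma+|s|$ and take $t=s+\rho e$ in (5), where $e$ is any unit vector. Then $\rho\,f'(s)\cdot e\le f(t)-f(s)\le M(2\rho)^p+M\rho^p$. □

We now recall the two sets of conditions. Differential equations are understood in the sense of distributions.

The conditions of Roubíček (Ref. [6, Eqs. (15), (16)]) require a multiplier $\lambda\in L^{p'}(\Omega;\mathbb R^n)$ such that

$$
\int\frac{\partial F}{\partial u}(x,u(x),s)\,\nu_x(ds)=\operatorname{div}\lambda(x),\tag{7}
$$

$$
\max_{t\in\mathbb R^n}\{\lambda(x)\cdot t-f_x(t)\}=\int\{\lambda(x)\cdot s-f_x(s)\}\,\nu_x(ds)\quad\text{for a.a. }x\in\Omega.\tag{8}
$$

The conditions of Demoulini, in their stationary form (Ref. [6, Eqs. (18)–(20)]), are

$$
\int\frac{\partial F}{\partial u}(x,u(x),s)\,\nu_x(ds)=\operatorname{div}\int f_x'(s)\,\nu_x(ds),\tag{9}
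$$

$$
\operatorname{supp}\nu_x\subset\{s\in\mathbb R^n;\ f_x(s)=f_x^{**}(s)\}\quad\text{for a.a. }x\in\Omega,\tag{10}
$$

$$
\int f_x'(s)\cdot s\,\nu_x(ds)=\int f_x'(s)\,\nu_x(ds)\cdot\int s\,\nu_x(ds)\quad\text{for a.a. }x\in\Omega.\tag{11}
$$

The proof will show that the integrals involving $f_x'$ converge absolutely whenever (10) holds.

**Theorem 2** (Mach [6, Theorem 8]). *Assume (2) and (3), and let $F(x,u,\cdot)\in C^1(\mathbb R^n)$ for a.a. $x\in\Omega$ and all $u\in\mathbb R$. Let $u\in W^{1,p}(\Omega)$ and $\nu\in\mathcal Y^p(\Omega;\mathbb R^n)$. Then (7) and (8) hold with some $\lambda\in L^{p'}(\Omega;\mathbb R^n)$ if and only if (9)–(11) hold.*

**Proof.** All pointwise statements below are made for a.a. $x\in\Omega$. In particular, $\nu_x$ has a finite $p$-th moment, so $f_x$ is $\nu_x$-integrable by (4).

Assume (7) and (8), and let $m$ be the maximum in (8). The function $s\mapsto f_x(s)-\lambda(x)\cdot s+m$ is continuous and non-negative, and its $\nu_x$-integral is zero. Hence it vanishes, and so is minimal, at each $s\in\operatorname{supp}\nu_x$. Therefore

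$$
f_x'(s)=\lambda(x)\quad\text{for all }s\in\operatorname{supp}\nu_x.\tag{12}
$$

This gives (11) and turns (7) into (9). The affine function $s\mapsto\lambda(x)\cdot s-m$ lies below $f_x$ and equals it on $\operatorname{supp}\nu_x$, which gives (10).

Conversely, assume (9)–(11). By (4) and (10), Lemma 1 applies to $f_x$ with $\gamma=g(x)$ at every $s\in\operatorname{supp}\nu_x$. By (6), both $f_x'(s)$ and $f_x'(s)\cdot s$ are $\nu_x$-integrable. Put
$$
\lambda(x):=\int f_x'(s)\,\nu_x(ds).
$$
This function is measurable, because $(x,s)\mapsto f_x'(s)$ is a Carathéodory function. By (6) and Jensen's inequality,
$$
\int_\Omega|\lambda|^{p'}dx\le K^{p'}\int_\Omega\int(g(x)+|s|)^p\,\nu_x(ds)\,dx<\infty .
$$
So $\lambda\in L^{p'}(\Omega;\mathbb R^n)$, and (9) is (7). Now fix $t\in\mathbb R^n$, integrate (5) in $s$ with respect to $\nu_x$, and use (11):

$$
\begin{aligned}
f_x(t)&\ge\int f_x(s)\,\nu_x(ds)+\lambda(x)\cdot t-\int f_x'(s)\cdot s\,\nu_x(ds)\\
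&=\lambda(x)\cdot t-\int\{\lambda(x)\cdot s-f_x(s)\}\,\nu_x(ds).
\end{aligned}
$$

Thus the function $t\mapsto\lambda(x)\cdot t-f_x(t)$ nowhere exceeds its own $\nu_x$-mean. It therefore equals this mean $\nu_x$-a.e., and the mean is its maximum. This is (8). □

The constraints in (1) were not used, and only the inequality "$\le$" in (11) was needed for the converse. One-sided forms of (11) occur in existence theory (cf. Refs. [4,10]).

The first half of the proof also contains Mach's comparison with Pedregal's conditions (Ref. [6, Theorem 6]). Suppose in addition that $n=1$ and $F(x,u,\cdot)\in C^2(\mathbb R)$, and let (7) and (8) hold. Every point of $\operatorname{supp}\nu_x$ minimizes $s\mapsto f_x(s)-\lambda(x)s$, so $f_x'=\lambda(x)$ and $f_x''\ge0$ there. Together with (9), these are Pedregal's conditions as stated in Ref. [6, Eqs. (12)–(14)].

## 3. Examples

In all examples $\Omega=(0,1)$.

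**Example 3.** Neither (10) nor (11) can be omitted from Theorem 2. Take $F(x,u,s)=(s^2-1)^2$, $p=4$ and $u=0$. Then $f_x=f_x^{**}$ exactly for $|s|\ge1$.

The measure $\nu_x=\delta_0$ satisfies (9) and (11), but not (10). The measure $\nu_x=\frac12(\delta_{-2}+\delta_2)$ satisfies (9) and (10), but the two sides of (11) are $48$ and $0$. By Theorem 2, neither measure satisfies (7) and (8).

**Example 4.** The assumptions of Theorem 2 alone do not make the integrals in (9) and (11) converge. The integrand $F(x,u,s)=s^2+\sin(e^s)$ satisfies them with $p=2$. Let $\nu_x$ give mass proportional to $k^{-2}$ to the points $s_k=\log(2\pi k)$, $k\ge1$. Then $\nu\in\mathcal Y^2(\Omega;\mathbb R)$, but $f_x'(s_k)=2s_k+2\pi k$ is not $\nu_x$-integrable. This is why the estimate (6) is needed.

**Example 5.** Theorem 10 of Ref. [6] asserts, under growth and regularity assumptions on $F$, $\partial F/\partial u$ and $\partial^2F/\partial u^2$, that a feasible couple satisfying (7) and (8) is a local minimum of (1) if $\int\frac{\partial^2F}{\partial u^2}(x,u(x),s)\,\nu_x(ds)$ is bounded below by a positive constant. Consider
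$$
F(x,u,s)=(s^2-1)^2+u^2+4xus,\qquad u_D=0 .
$$
The assumptions of that theorem hold with $p=q=4$ and $p_1=2$, and $\partial^2F/\partial u^2\equiv2$. The couple $u=0$, $\nu_x=\frac12(\delta_{-1}+\delta_1)$ is feasible and satisfies (7) and (8) with $\lambda=0$. Its value is $\tilde\Phi(u,\nu)=0$.

For $0<\varepsilon\le1$ define the feasible couples
$$
u_\varepsilon(x):=\varepsilon x(1-x),\qquad \nu^\varepsilon_x:=\frac{1-u_\varepsilon'(x)}2\,\delta_{-1}+\frac{1+u_\varepsilon'(x)}2\,\delta_1 .
$$
Integration by parts gives
$$
\tilde\Phi(u_\varepsilon,\nu^\varepsilon)=\int_0^1\big(u_\varepsilon^2+4x\,u_\varepsilon u_\varepsilon'\big)\,dx=-\int_0^1u_\varepsilon^2\,dx=-\frac{\varepsilon^2}{30}<0 .
$$
As $\varepsilon\to0$, we have $u_\varepsilon\to0$ in $W^{1,4}(\Omega)$, and $\nu_x^\varepsilon\to\nu_x$ in total variation uniformly in $x$. Since $\partial^2F/\partial u^2$ is constant, these couples eventually lie in every neighbourhood of the kind used in that theorem. Hence $(u,\nu)$ is not a local minimum. The proof in Ref. [6] loses the mixed term in which $\partial F/\partial u$ is integrated against the variation of the measure. Theorem 2 is unaffected.
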